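# A Short Proof of the Bicriteria Approximation for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar and Mansour gave a polynomial time $(2\sqrt{|S|},\sqrt{|S|})$-approximation, in size and in error, for the minimal $\epsilon$-equivalent MDP. We give a simpler proof of this theorem, with the same constants. Their graph on the states, with its components and its shortest paths, is replaced by a ball that gains a whole class of the optimal partition each time it grows. The new argument also closes a factor of two gap between the original definitions and the original proof.

## 1 Introduction

A Markov Decision Process (MDP) describes an agent whose actions earn rewards and move it at random between states. Planning becomes more expensive as the number of states grows, and many states often behave almost alike. It is therefore natural to merge similar states, and to ask for the smallest model that stays within a given error $\epsilon$ of the original.

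For $\epsilon=0$ the smallest model can be found by repeatedly splitting blocks of states, as shown by Givan *et al.* [6]. Dean *et al.* [3] extended the splitting to $\epsilon>0$, with no approximation ratio. Even-Dar and Mansour [5] argued that the error should be measured in $L_1$, and gave a bicriteria approximation. Their main theorem (Theorem 4 in [5]), in the sharper form stated in their introduction, is the following. If an MDP has $n$ states and its minimal $\epsilon$-equivalent MDP has $k$ states, then in polynomial time one can find either a $0$-equivalent MDP with at most $2\sqrt n\,k$ states, or a $\sqrt n\,\epsilon$-equivalent MDP with at most $k$ states. In later work on labelled Markov chains, Kiefer and Tang [7] give reduction algorithms whose error is bounded and whose output size is evaluated experimentally, and Spork *et al.* [9] compare notions of approximate equivalence. We know of no other proof of the theorem of [5].

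The algorithm of [5] maintains a graph on the states, deletes edges that are inconsistent with its connected components, and finally computes the diameters of the components. Its analysis has three parts. An induction shows that edges inside an optimal class survive (Lemma 5 there). A shortest path argument bounds $k$ from below in terms of the diameter (Lemma 6). Two inductions along paths bound the error from above in terms of the diameter (Lemma 7).

In this paper we prove the theorem with a different algorithm, which uses no graph. We regard the states as vectors and split a block by growing a ball in it. The analysis rests on one invariant: *the $j$th ball contains $j$ whole classes of the optimal partition.* The error needs no separate estimate, since the centers of the final balls are the reduced MDP and their radii bound its error.

We prove the theorem for $\epsilon$-equivalence exactly as defined in [5], where each state is within $\epsilon$ of a center. The proof in [5] uses a stronger assumption, that the states of a class are within $\epsilon$ of one another. In Section 4 we show that our argument gives that version too, and that under the stated definitions the original algorithm has to be changed.

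We keep three ideas from [5]: never split an optimal class, use the fact that merging blocks shrinks $L_1$ distances, and return the original MDP when $k$ is large. Ball growing is a standard partitioning technique, going back to Awerbuch [1]. Shifting a ball towards an uncovered point appears in Ritter's bounding sphere heuristic [8], and the averaging step we use is that of Bădoiu and Clarkson [2]. Our invariant is a geometric relative of the fact that the radius of a connected graph is at most its independence number, which follows from [4]. The proofs below rely on no result from any of these papers.

## 2 Model

We use the definitions of [5], with the $L_1$ norm.

**Definition 1.** *An MDP $M=(S,A,P,R)$ consists of finite sets $S$ of states and $A$ of actions, a probability $P(s,t,a)$ of moving from $s$ to $t$ under action $a$, and an expected reward $R(s,a)$. Its size is $n=|S|$. For $C\subseteq S$ we write $P(s,C,a)=\sum_{t\in C}P(s,t,a)$.*

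The input MDP is given as a table of rational numbers, and $\epsilon\ge 0$ is rational.

**Definition 2.** *An MDP $M'=(S',A,P',R')$ is an $\epsilon$-homogeneous partition of $M$ if there is a surjection $\phi:S\to S'$ such that for all $s\in S$ and $a\in A$,*
$$|R(s,a)-R'(\phi(s),a)|\le\epsilon
\quad\text{and}\quad
\sum_{u\in S'}\big|P(s,\phi^{-1}(u),a)-P'(\phi(s),u,a)\big|\le\epsilon .$$
*Two MDPs are $\epsilon$-equivalent if some MDP is an $\epsilon$-homogeneous partition of both.*

Next we restate these conditions in terms of vectors.

**Definition 3.** *Let $\Pi$ be a partition of $S$ into blocks. The signature of a state $s$ is the vector*
$$\sigma_\Pi(s)=\big(R(s,a),\,(P(s,C,a))_{C\in\Pi}\big)_{a\in A}.$$
*Such vectors are measured in the norm $\|(r_a,p_a)_{a\in A}\|=\max_a\max\{|r_a|,\|p_a\|_1\}$. The diameter of $\Pi$ is the largest value of $\|\sigma_\Pi(s)-\sigma_\Pi(t)\|$ over states $s,t$ that share a block.*

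An MDP with state set $\Pi$ is specified by one vector $c_B$ for each block $B$, listing its rewards and transition probabilities. Any average of signatures is a valid choice of $c_B$. When $\phi$ sends each state to its block, the conditions of Definition 2 read
$$\|\sigma_\Pi(s)-c_B\|\le\epsilon\qquad\text{for all } B\in\Pi \text{ and } s\in B. \tag{1}$$
As in [5], the MDP *induced* by $\Pi$ takes $c_B$ to be the signature of an arbitrary state of $B$.

Merging two blocks leaves the rewards unchanged and, for each action, replaces two coordinates by their sum. Since $|x+y|\le|x|+|y|$, whenever every block of $\Pi$ is a union of blocks of another partition $\Pi^*$ we have
$$\|\sigma_\Pi(s)-\sigma_\Pi(t)\|\le\|\sigma_{\Pi^*}(s)-\sigma_{\Pi^*}(t)\| \qquad\text{for all } s,t\in S. \tag{2}$$

## 3 Approximation Scheme

We begin with an outline of the algorithm, which has a tolerance parameter $\eta$. Initially all the states form one block. In each block we place a ball of radius $\eta$ around one signature. As long as some signature lies outside the ball by at most $\eta$, we average it into the center and increase the radius by $\eta$ (Alg. 2). If the resulting ball misses part of the block, we split the block along it. We stop when every block is covered by its ball (Alg. 1).

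```
Input  : MDP M, tolerance η ≥ 0
Output : A partition of S
Π = {S};
repeat
    foreach B ∈ Π do (D_B, c_B, j_B) = GrowBall(B, Π, η);
    Split every block B with D_B ≠ B into D_B and B \ D_B;
until no block was split;
if j_B ≤ √n / 2 for every B ∈ Π then
    Return Π
else
    Return the partition of S into singletons
end
```

Algorithm 1: Refining a partition by balls

```
Input  : Block B of a partition Π, tolerance η
Output : The states of B in a ball, its center c, and its index j
j = 1;  c = σ_Π(s₀) for an arbitrary s₀ ∈ B;
while some s ∈ B satisfies jη < ‖σ_Π(s) − c‖ ≤ (j+1)η do
    c = (j·c + σ_Π(s)) / (j+1);
    j = j + 1;
end
D = {s ∈ B : ‖σ_Π(s) − c‖ ≤ jη};
Return (D, c, j)
```

Algorithm 2: The procedure *GrowBall*

Note that $c$ is always an average of $j$ signatures. For the analysis, fix any partition $\Pi^*$ with at most $k$ blocks and diameter at most $\eta$. We call its blocks *classes*. The algorithm knows neither $\Pi^*$ nor $k$. The first lemma says that a ball stays small and cuts no class.

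**Lemma 1.** *Suppose that every block of $\Pi$ is a union of classes, and let $B\in\Pi$. Then GrowBall$(B,\Pi,\eta)$ halts with $j\le k$, and $D$ is a nonempty union of classes.*

*Proof.* Write $\sigma=\sigma_\Pi$. By (2), the signatures of two states in the same class are at distance at most $\eta$.

We claim that the current ball $\{s\in B:\|\sigma(s)-c\|\le j\eta\}$ always contains at least $j$ whole classes. At the start it contains the class of $s_0$. Suppose that an iteration picks $s$ and moves the center from $c$ to $c'$. Then
$$\|c'-c\|=\frac{1}{j+1}\|\sigma(s)-c\|\le\eta
\qquad\text{and}\qquad
\|\sigma(s)-c'\|=\frac{j}{j+1}\|\sigma(s)-c\|\le j\eta .$$
The new radius is $(j+1)\eta$. By the first inequality the new ball contains the old one. By the second it contains the whole class of $s$, which the old ball did not, since it missed $s$. This proves the claim. Hence the procedure halts with $j\le k$ and $D\neq\emptyset$.

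At termination, let $s\in D$ and let $t$ be in the class of $s$. Then $t\in B$ and $\|\sigma(t)-c\|\le(j+1)\eta$. Since the loop has stopped, $t\in D$. □

Applying this in every round describes the final partition.

**Lemma 2.** *The loop of Algorithm 1 ends within $k$ rounds. At that point $\Pi$ has at most $k$ blocks, and every block $B$ satisfies $j_B\le k$ and $\|\sigma_\Pi(s)-c_B\|\le j_B\eta$ for all $s\in B$.*

*Proof.* The initial block $S$ is a union of classes, and by Lemma 1 the blocks remain nonempty unions of classes. So there are never more than $k$ blocks, and always $j_B\le k$. Every round but the last adds a block. In the last round $D_B=B$ for every $B$, which is the stated inequality. □

The main theorem now follows by taking $\eta=2\epsilon$.

**Theorem 1.** *Let $M$ be an MDP with $n$ states, and let $k$ be the size of the minimal MDP that is $\epsilon$-equivalent to $M$. Algorithm 1 with $\eta=2\epsilon$ runs in polynomial time, and the MDP induced by its output is either*

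1. *$0$-equivalent to $M$ and of size at most $2\sqrt n\,k$, or*
2. *$\sqrt n\,\epsilon$-equivalent to $M$ and of size at most $k$.*

*In particular, it is always $\sqrt n\,\epsilon$-equivalent to $M$ and of size at most $2\sqrt n\,k$.*

*Proof.* By Definition 2, $M$ and the minimal MDP have a common $\epsilon$-homogeneous partition, which has at most $k$ states. The preimages of these states form a partition $\Pi^*$ of $S$, whose diameter is at most $2\epsilon$ by (1). Thus Lemmas 1 and 2 apply.

There are at most $k\le n$ rounds. Each makes at most $k$ calls to *GrowBall*, of at most $k$ iterations each, and every center is an average of at most $k$ signatures. So the running time is polynomial.

If some $j_B>\sqrt n/2$, the output induces $M$ itself. Here $k\ge j_B>\sqrt n/2$, so the size is $n<2\sqrt n\,k$.

Otherwise the output $\Pi$ has at most $k$ blocks, and every signature is within $2j_B\epsilon\le\sqrt n\,\epsilon$ of the center $c_B$ of its block. By (1), the MDP specified by the centers is a $\sqrt n\,\epsilon$-homogeneous partition of $M$. Under the identity map it is also one of the induced MDP, whose vector for $B$ is the signature of a state of $B$. Hence $M$ and the induced MDP are $\sqrt n\,\epsilon$-equivalent. □

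## 4 Radius versus Diameter

Definition 2 bounds the distance from a state to a center, so two states of one class may be $2\epsilon$ apart. The proof of Lemma 5 in [5] takes them to be at most $\epsilon$ apart, in line with the pairwise definition of [3]. That proof therefore compares the output with the smallest partition of *diameter* at most $\epsilon$. This version of the theorem follows from the same lemmas.

**Corollary 1.** *Let $k$ be the least number of blocks in a partition of diameter at most $\epsilon$. Algorithm 1 with $\eta=\epsilon$ returns, in polynomial time, either a partition of diameter $0$ with at most $2\sqrt n\,k$ blocks, or a partition of diameter at most $\sqrt n\,\epsilon$ with at most $k$ blocks.*

*Proof.* Lemmas 1 and 2 apply, and bound the running time as before. If some $j_B>\sqrt n/2$, the output consists of $n<2\sqrt n\,k$ singletons. Otherwise it has at most $k$ blocks, and the signatures of each block lie in a ball of radius $\sqrt n\,\epsilon/2$. □

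Finally, we give an example in which the distinction matters. The algorithm of [5] starts by joining two states when their rewards differ by at most $\epsilon$. It deletes an edge whenever, for some action, the endpoints' next state distributions over the connected components are more than $\epsilon$ apart in $L_1$. When no edge can be deleted, it returns either the components or the singletons.

**Lemma 3.** *For every $n\ge5$ and $0<\epsilon<2$ there is an MDP with $n$ states that is $\epsilon$-equivalent to an MDP with one state, and on which the algorithm of [5] returns $n>2\sqrt n$ blocks.*

*Proof.* Take states $1,\dots,n$ and a single action, which moves $i$ to $\min\{i+1,n\}$. State $n$ has reward $2\epsilon$ and all other states have reward $0$. The MDP with one state and reward $\epsilon$ is an $\epsilon$-homogeneous partition of this MDP and of itself, so the two are $\epsilon$-equivalent.

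In the algorithm of [5], state $n$ is isolated from the start. Suppose that the final graph has an edge. Let $i<n$ be the largest state that is not isolated, and let $h<i$ be a neighbor of $i$. Since $i+1$ is isolated, the successors $h+1$ and $i+1$ lie in different components. The distributions of $h$ and $i$ are then at distance $2>\epsilon$, so their edge would have been deleted. Hence the final graph has no edges, and the output has $n$ blocks. □

Doubling the thresholds of that algorithm removes this example, but it also doubles the error bound given by the analysis in [5], to $2\sqrt n\,\epsilon$. Theorem 1 attains the constants as originally stated.
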